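\documentclass[aps,reprint,amssymb,prx]{revtex4-2}
\usepackage{amsmath}
\newcommand{\Om}{\hat{\Omega}}
\newcommand{\eff}{\mathrm{eff}}

\begin{document}

\title{A short proof of the factorization across timescales\\in finite multilayer systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent When the layers of a stochastic system evolve on widely separated timescales, their joint distribution can be described by a product of conditional distributions, whose dependencies are read from the paths between layers. Nicoletti and Busiello obtained this factorization by a formal expansion. We give a short proof for master equations with any number of finite layers and arbitrary interactions. We assume only what is needed to define the product: every effective operator but the slowest has a unique stationary distribution. The timescale ratios may vanish at unrelated speeds. The proof adds one slow layer at a time, and rests on the Dyson series and on elementary properties of stochastic matrices. The rule of minimal propagation paths then follows from causality, with no further recursion. For continuous or infinite layers, we obtain the factorization as a weak limit under additional compactness, well-posedness, and ergodicity assumptions.
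\end{abstract}

\maketitle

\noindent Whether two interacting processes share information depends on which of them is faster. Nicoletti and Busiello \cite{nb2024} developed this observation for multilayer networks in which the nodes of one layer regulate the transitions of another. Their central result is a factorization of the joint distribution in the limit of separated timescales. Each fast layer is stationary for an effective operator, and is conditioned only on the slower layers that reach it through a feedback link or a minimal propagation path. This structure has since been carried over to Gaussian and Langevin dynamics \cite{gauss,nb2025}, and has motivated methods for network inference \cite{raiola}.

The derivations in Refs.~\cite{nb2024,nb2025} insert an ansatz with several small parameters into the dynamics and eliminate the layers from the fastest onward \cite{bo}. They do not bound the remainder. The path rule is worked out for the first two layers and then extrapolated along the recursion. Rigorous theories exist for more general multiscale chains, based on spectral perturbation theory \cite{coderch} or on metastability \cite{betz,fk}. The closest work is that of Alberici, Gabrielli, and Pallotta \cite{agp}, who identify the limiting stationary distribution through trace processes and a factorization of spanning arborescences, with a product space among their examples. These theories must discover the hierarchy of slow variables, which in a multilayer system is given from the start.

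Here, we use this given hierarchy to prove the time-dependent factorization and the path rule directly, for finite layers whose effective stationary distributions are unique. Instead of eliminating the fastest layer, we freeze the slow ones and release them one at a time. Each released layer is a bounded perturbation of a system whose long-time behavior is already known. No ansatz, correction term, or convergence rate is needed.

The tools are classical. The limit with two timescales goes back at least to Kurtz \cite{kurtz73}, and is also known as the strong-damping limit \cite{burgarth}. The stability of singular limits under bounded perturbations is known in semigroup theory \cite{bobrowski,bk}, and our long-time step adapts the usual proof that the distance from equilibrium cannot grow \cite{lp}. Our contribution is to arrange these facts into an induction over frozen systems, which gives both the factorization and its conditional structure.

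\section*{Relaxation across two timescales}
\noindent The mechanism is already visible with two binary layers $a,b=\pm1$. Let $a$ flip at rate $1/(2\tau_a)$, and let $b$ flip at rate $1/\tau_b$ whenever it differs from $a$. The correlation $c=\langle ab\rangle$ obeys $\dot c=-c/\tau_a+(1-c)/\tau_b$, so that
\begin{equation}
p^{\rm st}(a,b)=\frac14\left(1+\frac{\tau_a}{\tau_a+\tau_b}\,ab\right).
\end{equation}
The layers share one bit as $\tau_b/\tau_a\to0$, and become independent as $\tau_a/\tau_b\to0$.

Both limits have the same explanation. Between two jumps of the slow layer, the fast one has time to relax with the slow state held fixed, and only the outcome of this relaxation matters. Nothing in this picture requires the fast system to have a single timescale. It may consist of many layers, provided that we know where it relaxes, which suggests an induction on their number.

\section*{General multilayer factorization}
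\noindent Take $N\ge2$ layers, each with finitely many nodes. We write $x=(x_1,\dots,x_N)$ for the occupied nodes, $x_{>\mu}=(x_{\mu+1},\dots,x_N)$, and similarly $x_{\ge\mu}$. Layer $\mu$ jumps from $x_\mu$ to a node $j$ at rate $\omega_\mu(x,j)/\tau_\mu$. The function $\omega_\mu\ge0$ is arbitrary, but does not depend on the timescales. If $\Om_\mu$ is the corresponding rate matrix, the joint distribution solves
\begin{equation}
\label{eq:master}
\partial_t p(t)=\sum_{\mu=1}^N\frac{\Om_\mu}{\tau_\mu}\,p(t).
\end{equation}
Layer $1$ is the fastest, and limits are taken along any sequence of timescales with
\begin{equation}
\epsilon=\max_{\mu<N}\frac{\tau_\mu}{\tau_{\mu+1}}\to0 .
\end{equation}

Following Ref.~\cite{nb2024}, we define in turn, for $\mu=1,\dots,N$, the effective operator $\Om^\eff_\mu$ as the rate matrix with rates
\begin{equation}
\label{eq:effective}
\omega^\eff_\mu(x_{\ge\mu},j)=\sum_{x_1,\dots,x_{\mu-1}}\omega_\mu(x,j)\prod_{\nu<\mu}\pi_\nu(x_\nu|x_{>\nu}),
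\end{equation}
and $\pi_\mu(\cdot|x_{>\mu})$ as its stationary distribution at fixed $x_{>\mu}$. This definition presupposes the following condition.

\medskip
\noindent$(\mathrm H_\mu)$ For every $x_{>\mu}$, the operator $\Om^\eff_\mu(x_{>\mu})$ has a unique stationary distribution.
\medskip

\noindent The condition holds, for instance, if some node of layer $\mu$ can be reached from all the others through transitions whose rates never vanish. Finite birth-and-death layers with a positive baseline death rate are of this kind.

The interaction graph contains a link $\nu\to\mu$, with $\nu\ne\mu$, whenever $\omega_\mu$ depends on $x_\nu$. The link is called feedback if $\nu>\mu$ and direct if $\nu<\mu$. We set
\begin{equation}
\label{eq:rho}
\rho(\mu)=\left\{\nu>\mu:\ \begin{array}{l}\text{some path from $\nu$ to $\mu$ has all}\\ \text{its intermediate layers $<\mu$}\end{array}\right\}.
\end{equation}
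A path with no intermediate layer is a single feedback link. Any other path allowed in Eq.~\eqref{eq:rho} ends with a direct link and avoids all layers slower than $\mu$ except $\nu$. These are exactly the minimal propagation paths, so $\rho(\mu)$ is the set introduced in Ref.~\cite{nb2024}. The same path condition describes fill-in in Gaussian elimination \cite{rose}.

\medskip
\noindent\textbf{Theorem.} \emph{Let the layers be finite and assume $(\mathrm H_\mu)$ for all $\mu<N$.}

\emph{(a) For $\mu<N$, both $\Om_\mu^\eff$ and $\pi_\mu$ depend on $x_{>\mu}$ only through $x_{\rho(\mu)}$.}

\emph{(b) For every fixed $s>0$, as $\epsilon\to0$,}
\begin{equation}
\label{eq:main}
p(x,s\tau_N)\longrightarrow p_N^\eff(x_N,s)\prod_{\mu=1}^{N-1}\pi_\mu(x_\mu|x_{\rho(\mu)}),
\end{equation}
\emph{uniformly in the initial distribution. Here $p_N^\eff(s)=e^{s\Om_N^\eff}p_N(0)$, and $p_N(0)$ is the initial marginal of layer $N$.}

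\emph{(c) If $(\mathrm H_N)$ also holds, any choice of stationary distributions of Eq.~\eqref{eq:master} converges to the same product with $\pi_N$ in place of $p_N^\eff$.}

\section*{Frozen layers and propagation paths}
\noindent The whole proof concerns one family of stochastic matrices,
\begin{equation}
T_\mu(t)=\exp\Big(t\sum_{\nu\le\mu}\Om_\nu/\tau_\nu\Big),
\end{equation}
which describe the exact dynamics when the layers slower than $\mu$ are frozen. Let $S_\mu$ sum a distribution over $x_1,\dots,x_\mu$, and let $\Pi_\mu$ multiply a distribution of $x_{>\mu}$ by $\pi_1\cdots\pi_\mu$. Both are the identity for $\mu=0$. We claim that
\begin{align}
T_\mu(s\tau_\mu)&\to\Pi_{\mu-1}e^{s\Om_\mu^\eff}S_{\mu-1}&&\text{for fixed }s>0,\tag{$\mathrm A_\mu$}\\
T_\mu(t)&\to\Pi_\mu S_\mu&&\text{if }t/\tau_\mu\to\infty,\tag{$\mathrm B_\mu$}
\end{align}
where $(\mathrm B_N)$ requires $(\mathrm H_N)$. Statement $(\mathrm A_1)$ is an identity, and the others follow in the order
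\begin{equation}
\label{eq:chain}
(\mathrm A_1)\Rightarrow(\mathrm B_1)\Rightarrow(\mathrm A_2)\Rightarrow\dots\Rightarrow(\mathrm A_N)\Rightarrow(\mathrm B_N).
\end{equation}
Each of the two kinds of implication comes from a single identity (see Methods).

This order avoids the main obstacle to justifying the usual elimination. Averaging out layer $1$ makes a small error in the dynamics of layer $2$, and this error must then be followed over $\tau_N/\tau_2$ relaxation times, a number that may grow arbitrarily fast. In the frozen system, the distribution of the slow layers is conserved exactly. Only the last few relaxation times matter, so errors cannot accumulate.

Freezing also explains the path rule. A frozen layer can influence other layers, but it cannot relay an influence. Hence a layer $\nu>\mu$ can affect $\mu$ under $T_\mu(t)$ only along a path whose intermediate layers are faster than $\mu$, which is the condition in Eq.~\eqref{eq:rho}. This holds for all values of the timescales, and therefore in the limit.

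\section*{Information between layers}
\noindent Under the assumptions of the theorem, the mutual information $I_{\alpha\beta}$ between two distinct layers tends to zero unless they have a common source. By this we mean a layer $\lambda$, possibly $\alpha$ or $\beta$, that reaches both along paths visiting no layer slower than $\lambda$ (see Methods). In particular, direct links alone create no information, and the information generated by a slow layer passes only to faster ones, as described in Ref.~\cite{nb2024}.

The condition is necessary, but particular rates may remove a dependence that the graph allows. With two layers, for example, a feedback link that multiplies all the fast rates by a common positive factor leaves $\pi_1$ unchanged.

\section*{Discussions}
\noindent We proved the factorization of Ref.~\cite{nb2024} in the setting in which it was derived, that of master equations on finite layers, with the uniqueness of the effective stationary distributions made explicit. The theorem requires neither detailed balance, nor additive interactions, nor any relation among the small ratios $\tau_\mu/\tau_{\mu+1}$. Like the original result, it identifies the leading order and gives no estimate of the corrections.

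Reference~\cite{nb2024} also applies the factorization to switching inputs, and states without specifying hypotheses that it extends to other dynamics. Finitely many switches on the slowest timescale follow at once from our proof. For continuous or infinite layers, further assumptions are needed, since probability may escape to infinity. The last paragraph of the Methods gives sufficient ones, under which the same induction applies with compactness in place of the Dyson series. These assumptions must be checked for each model, and they play no role in the proof of the theorem.

\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\section*{Methods}

\noindent\textbf{Conventions.} We use the $\ell^1$ norm and its operator norm, so stochastic matrices have norm one. Applying both sides to a point mass shows that Eq.~\eqref{eq:effective} is equivalent to
\begin{equation}
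\label{eq:compress}
\Om_\mu^\eff=S_{\mu-1}\Om_\mu\Pi_{\mu-1}.
\end{equation}
We use two textbook facts. First, if a finite rate matrix $\Om$ has a unique stationary distribution $\pi$, then $e^{s\Om}v\to\pi\sum_iv_i$ as $s\to\infty$, for every vector $v$. Second, square matrices $F$ and $G$ satisfy the Dyson series \cite{phillips}
\begin{equation}
\label{eq:dyson}
e^{s(F+G)}=\sum_{k\ge0}\int e^{s_0F}Ge^{s_1F}\cdots Ge^{s_kF}\,ds_1\cdots ds_k .
\end{equation}
The integral runs over $s_0,\dots,s_k>0$ with $s_0+\dots+s_k=s$, a set of volume $s^k/k!$, and the term $k=0$ is $e^{sF}$.\\

\noindent\textbf{Relaxation of the frozen system.} We show that $(\mathrm A_\mu)$ and $(\mathrm H_\mu)$ imply $(\mathrm B_\mu)$. Since $T_\mu$ does not move $x_{>\mu}$, we have $S_\mu T_\mu(t)=S_\mu$. Thus, for $t\ge s\tau_\mu$,
\begin{equation}
T_\mu(t)-\Pi_\mu S_\mu=\big[T_\mu(s\tau_\mu)-\Pi_\mu S_\mu\big]\,T_\mu(t-s\tau_\mu).
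\end{equation}
The last factor has norm one. If $t/\tau_\mu\to\infty$, then $(\mathrm A_\mu)$ gives, for every $s>0$,
\begin{equation*}
\limsup\|T_\mu(t)-\Pi_\mu S_\mu\|\le\|\Pi_{\mu-1}e^{s\Om_\mu^\eff}S_{\mu-1}-\Pi_\mu S_\mu\| .
\end{equation*}
By $(\mathrm H_\mu)$, as $s\to\infty$ the matrix $e^{s\Om_\mu^\eff}$ tends to the map that sums over $x_\mu$ and multiplies by $\pi_\mu$. The right-hand side therefore tends to zero.\\

\noindent\textbf{Release of the next layer.} We show that $(\mathrm B_{\mu-1})$ implies $(\mathrm A_\mu)$. Expand $T_\mu(s\tau_\mu)$ by Eq.~\eqref{eq:dyson}, with $G=\Om_\mu$ and $F=\tau_\mu\sum_{\nu<\mu}\Om_\nu/\tau_\nu$. For each $s_i>0$ we have $s_i\tau_\mu/\tau_{\mu-1}\to\infty$, so $(\mathrm B_{\mu-1})$ gives
\begin{equation*}
e^{s_iF}=T_{\mu-1}(s_i\tau_\mu)\to\Pi_{\mu-1}S_{\mu-1}.
\end{equation*}
The $k$-th integrand has norm at most $\|\Om_\mu\|^k$, and $\sum_k\|\Om_\mu\|^ks^k/k!$ is finite. By dominated convergence,
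\begin{equation}
T_\mu(s\tau_\mu)\to\sum_{k\ge0}\frac{s^k}{k!}\,\Pi_{\mu-1}\big(S_{\mu-1}\Om_\mu\Pi_{\mu-1}\big)^kS_{\mu-1},
\end{equation}
which is $(\mathrm A_\mu)$ by Eq.~\eqref{eq:compress}. This establishes Eq.~\eqref{eq:chain}.\\

\noindent\textbf{Conditional structure and proof of the theorem.} Fix $\mu<N$. Let $\mathcal A$ consist of $\mu$ and of the layers that reach $\mu$ by a path inside $\{1,\dots,\mu\}$. Every link that ends in $\mathcal A$ starts in $\mathcal A\cup\rho(\mu)$.

Start $T_\mu(t)$ from a configuration $z$, and sum its master equation over the layers outside $\mathcal A$. The terms of those layers cancel by conservation of probability, and the remaining rates involve only $x_{\mathcal A}$ and $z_{\rho(\mu)}$. The distribution of $x_{\mathcal A}$ thus solves a closed equation, and depends on $z_{>\mu}$ only through $z_{\rho(\mu)}$. By $(\mathrm A_\mu)$, its marginal on $x_\mu$ at time $s\tau_\mu$ tends to column $z_\mu$ of $\exp[s\Om_\mu^\eff(z_{>\mu})]$. This exponential therefore depends only on $z_{\rho(\mu)}$ for all $s>0$. So does its derivative $\Om_\mu^\eff$ at $s=0$, and hence $\pi_\mu$. This proves (a).

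Since $p(t)=T_N(t)p(0)$, part (b) is $(\mathrm A_N)$ combined with (a). Part (c) follows by applying $(\mathrm B_N)$ to $p^{\rm st}=T_N(\tau_N/\epsilon)\,p^{\rm st}$. \hfill$\square$\\

\noindent\textbf{Vanishing of the mutual information.} Let $\mathcal R_\alpha$ be the smallest set that contains $\alpha$ and contains $\rho(\nu)$ whenever it contains $\nu$. By joining the paths in Eq.~\eqref{eq:rho}, each $\lambda\in\mathcal R_\alpha$ reaches $\alpha$ without visiting a layer slower than $\lambda$. If $\alpha$ and $\beta$ have no common source, $\mathcal R_\alpha$ and $\mathcal R_\beta$ are thus disjoint. Sum the product in Eq.~\eqref{eq:main} over the layers outside these two sets, fastest first. At its turn, each variable appears only in its own factor, which sums to one. What remains is a function of $x_{\mathcal R_\alpha}$ times a function of $x_{\mathcal R_\beta}$, so $x_\alpha$ and $x_\beta$ are independent in the limit. Mutual information is continuous on distributions over a finite set, and hence $I_{\alpha\beta}\to0$.\\

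\noindent\textbf{Switching inputs.} Suppose that the rates change at finitely many fixed values of $t/\tau_N$, and that each set of rates satisfies $(\mathrm H_\mu)$ for $\mu<N$. The propagator is a finite product, and $(\mathrm A_N)$ applies to each factor. Since $S_{N-1}\Pi_{N-1}$ is the identity for every set of rates, only the last $\Pi_{N-1}$ survives. Away from the switching times, Eq.~\eqref{eq:main} then holds with the current $\pi_\mu$, and with $p_N^\eff$ evolving under the piecewise constant operator $\Om_N^\eff$.\\

\noindent\textbf{Continuous and infinite layers.} Let each $x_\mu$ now range over a closed subset of a Euclidean space. Write $L_\mu$ for the adjoint of $\Om_\mu$. It acts on $x_\mu$, with the other variables as parameters, and annihilates functions that do not depend on $x_\mu$. Let $\mathcal D_\mu$ be the set of smooth, compactly supported functions of $x_{\ge\mu}$. We take $p(t)$ to solve Eq.~\eqref{eq:master} weakly against all these functions, with $p(0)$ fixed. We suppose that the effective operators exist, with integrals in place of sums, and that they satisfy $(\mathrm H_\mu)$ for $\mu<N$. We add three assumptions.

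(i) \emph{Compactness.} For all times and all timescales in the sequence, $p(t)$ lies in one weakly compact set $K$ of probability measures, on which $q\mapsto\langle L_\nu f\rangle_q$ is continuous for every $\nu$ and every test function $f$. A uniform bound on second moments suffices when the $L_\nu f$ are continuous and grow at most linearly.

(ii) \emph{Well-posedness.} Each $\Om_\mu^\eff$ generates a Markov semigroup that leaves $x_{>\mu}$ fixed. Moreover, $u(s)=e^{s\Om_\mu^\eff}u(0)$ for every weakly continuous path of probability measures such that, for $s>0$ and $f\in\mathcal D_\mu$, we have $\Pi_{\mu-1}u(s)\in K$ and
\begin{equation}
\label{eq:weak}
\langle f\rangle_{u(s)}=\langle f\rangle_{u(0)}+\int_0^s\langle L_\mu f\rangle_{\Pi_{\mu-1}u(r)}\,dr .
\end{equation}

(iii) \emph{Ergodicity.} For $\mu<N$, the expectation of any bounded continuous $f(x_{\ge\mu})$ under this semigroup tends to $\int f\,\pi_\mu(dx_\mu|x_{>\mu})$ as $s\to\infty$, uniformly over starting points in compact sets.

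Under these assumptions, part (a) holds, and Eq.~\eqref{eq:main} holds as a weak limit. The argument uses compactness in the manner of Ref.~\cite{kurtz92}. We replace $(\mathrm B_\mu)$ by the statement $(\mathrm B'_\mu)$ that, if $t/\tau_\mu\to\infty$, every weak limit point $q$ of $p(t)$ satisfies $q=\Pi_\mu S_\mu q$. For $\mu=0$, this equality is trivial and needs no condition on $t$.

Assume $(\mathrm B'_{\mu-1})$ and take any sequence of starting times $t_0\ge0$. For $f\in\mathcal D_\mu$, the terms $L_\nu f$ with $\nu<\mu$ vanish, so (i) gives
\begin{equation}
\label{eq:window}
\partial_s\langle f\rangle_{p(t_0+s\tau_\mu)}=\langle L_\mu f\rangle_{p(t_0+s\tau_\mu)}+O(\epsilon),
\end{equation}
with a uniformly bounded right-hand side. Apply the Arzel\`a--Ascoli theorem to a countable, uniformly dense set of such $f$. By (i), along a subsequence $S_{\mu-1}p(t_0+s\tau_\mu)$ converges weakly, for all $s\ge0$, to a weakly continuous path $u(s)$. By $(\mathrm B'_{\mu-1})$, $p(t_0+s\tau_\mu)\to\Pi_{\mu-1}u(s)$ for $s>0$. Dominated convergence turns the integral of Eq.~\eqref{eq:window} into Eq.~\eqref{eq:weak}, and (ii) yields
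\begin{equation}
\label{eq:weakA}
p(t_0+s\tau_\mu)\to\Pi_{\mu-1}e^{s\Om_\mu^\eff}u(0),\qquad u(0)\in S_{\mu-1}K .
\end{equation}

Now let $\mu<N$ and $p(t)\to q$ with $t/\tau_\mu\to\infty$. For each $s>0$, the choice $t_0=t-s\tau_\mu$ gives $q=\Pi_{\mu-1}e^{s\Om_\mu^\eff}v_s$ for some $v_s\in S_{\mu-1}K$. The measures $v_s$ form a tight family, and all have marginal $S_\mu q$ on $x_{>\mu}$. Letting $s\to\infty$ in $S_{\mu-1}q=e^{s\Om_\mu^\eff}v_s$, assumption (iii) gives $S_{\mu-1}q=\pi_\mu S_\mu q$. This proves $(\mathrm B'_\mu)$. For $\mu=N$ and $t_0=0$, the limit in Eq.~\eqref{eq:weakA} is the same for all subsequences, and is the desired product.

For part (a), define $\mathcal A$ as before and go through $\alpha\in\mathcal A$ in increasing order. Suppose that the earlier $\pi_\nu$ with $\nu\in\mathcal A$ involve only layers in $\mathcal A\cup\rho(\mu)$, as $L_\alpha$ does. In the average that defines $\Om^\eff_\alpha$, the factors $\pi_\nu$ with $\nu\notin\mathcal A$ then integrate to one, fastest first. Hence $\Om^\eff_\alpha$ involves only those layers, and by uniqueness so does $\pi_\alpha$. The case $\alpha=\mu$ is the claim.

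\end{document}
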